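\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\New}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Km}{K_{\max}}
\newcommand{\Mm}{M_{\max}}
\newcommand{\Cm}{C_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Proactive Caching with Linear Costs: An Index Rule, Its Complexity, and Its Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile device with room for $B$ contents may download expiring contents over a time-varying channel before its user requests them. Somuyiwa, Gy\"orgy and G\"und\"uz showed that, for i.i.d.\ channel and content processes, the average energy is minimized by a policy whose thresholds may depend on all the contents inside and outside the cache. For equal-sized contents and linear download costs, we prove that the threshold of a swap depends on no uncached content except the incoming one, and that it obeys an explicit recursion. This holds in every observed Markov environment with bounded costs, arrivals, lifetimes and expected time to the next access. In the i.i.d.\ model with maximum lifetime $\Km$, all the thresholds can be computed in time $\binom{B+\Km}{B}$ times a polynomial. With bounded inter-access times, computing one of them to exponentially fine precision is \#P-hard, and under the exponential time hypothesis our running time is optimal up to a constant factor in the exponent. We also show that splitting the cache into blocks of size about $b$ retains a fraction $\max\{1/2,1-1/\sqrt b\}$ of the optimal energy saving over reactive delivery. In the i.i.d.\ model this gives, up to rounding, a polynomial-time approximation scheme for that saving.
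\end{abstract}

\begin{IEEEkeywords}
Proactive caching, Markov decision process, index policy, discrete convexity, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

Much of the traffic that reaches a mobile device, such as the videos posted on a social network, is available at a server well before the user opens it. \emph{Proactive caching} uses this slack to move transmissions to moments when the channel is good. Its benefit is limited by the memory of the device, and by the risk that a content loses its relevance before it is requested.

The energy-minimization problem with demands and channel known in advance is studied in \cite{GG15}, and a stochastic version, in which data are consumed in a known order, in \cite{CMC17}. Finite lifetimes appear in \cite{LHW19}, without a limit on the cache size, and in \cite{AGWS26}, which derives threshold rules for expiring status updates. The closest work to ours is that of Somuyiwa, Gy\"orgy and G\"und\"uz \cite{SGG17,SGG18}, who combine a finite cache with random lifetimes, access times and channel costs. Their main result \cite[Theorem~1]{SGG18} assumes i.i.d.\ channel and content processes. It says that the $i$th shortest-lived content in the cache should be replaced by the $i$th longest-lived content outside it whenever the channel cost is below a threshold. The theorem gives no formula for the thresholds, and allows them to vary with every lifetime in the system. Regarding them as intractable, those authors train parametric policies and assess them by simulation. They later extended the model to unequal demand probabilities \cite{SGG18b} and to several users \cite{SGG19}. We know of no earlier result for this model that determines which part of the state the thresholds need, proves their intractability, or gives an approximation guarantee for a tractable policy.

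In this paper we address these three questions. We keep the assumptions of \cite{SGG18} that contents have equal sizes, that costs, arrivals and lifetimes are bounded, and that the cost of a slot is linear in the number of downloads. We obtain the following results.
\begin{itemize}
\item The threshold of a swap is an \emph{index}: it is a function of the cache, the incoming content and the environment, and the other uncached contents play no role (Theorem~\ref{th:index}). We give its recursion and prove monotonicity properties. The channel, the contents and the accesses may have memory and depend on each other, as long as the environment is observed and the expected time to the next access is bounded.

\item In the i.i.d.\ model of \cite{SGG18}, the optimal policy can therefore be computed in time $N_B$ times a polynomial, where $N_B=\binom{B+\Km}{B}$ is the number of cache configurations (Corollary~\ref{cor:compute}).

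\item Assigning the contents at random to cache blocks of size about $b$, each run by its own index rule, achieves a fraction $\max\{1/2,1-1/\sqrt b\}$ of the optimal saving over reactive delivery (Theorem~\ref{th:blocks}). In the i.i.d.\ model, the thresholds of this scheme take polynomial time for fixed $b$.

\item The dependence on the cache cannot be removed. In the i.i.d.\ model with bounded inter-access times, a single swap can have $N_B/(B+\Km)^6$ different thresholds (Theorem~\ref{th:many}). In the same model, computing a threshold to exponentially fine precision is \#P-hard, and takes time $N_B^{\Omega(1)}$ under the exponential time hypothesis (Theorem~\ref{th:hard}).
\end{itemize}

Several of our tools are borrowed. Lemma~\ref{lem:convex} is an instance of $L^\natural$-convexity \cite{Murota}, whose preservation by dynamic programming is familiar from inventory theory \cite{Zipkin,LiYu}. Theorem~\ref{th:index} is similar in spirit to the decompositions for sequential assignment \cite{DLR} and serial inventories \cite{MT08}; the step specific to our problem is Lemma~\ref{lem:merge}. Exact dynamic programming on small capacities is used for Bayesian selection in \cite{ANSS}, and guarantees that improve with the capacity are known for reusable resources \cite{FNS}. The resampling device in the proof of Theorem~\ref{th:blocks} is that of stationary contention resolution \cite{ANN26}, and rests on the truncated product laws of loss systems \cite{Kelly}. Recovering a count from expected piecewise linear costs follows the hardness proofs for stochastic programming in \cite{DS06,HKW16}.

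\section{System Model}
\label{sec:model}

We use the caching system of \cite{SGG18}. A content is identified with its remaining lifetime, which is the number of slots, including the current one, during which it stays relevant. At the start of slot $t\ge1$, the multiset $\I_t$ lists the cached contents, and $\Out_t$ lists the other relevant contents, including the multiset $\New_t$ of new ones. One download costs $C_t$.

If the user accesses the system ($U_t=1$), all of $\Out_t$ is downloaded and every content is consumed, so the next slot starts with an empty cache and $\Out_{t+1}=\New_{t+1}$. If $U_t=0$, the cache manager (CM) may download and discard contents, keeping at most $B$ in the cache. Discarded contents return to $\Out_t$. All lifetimes then drop by one, and expired contents disappear. Slot $1$ starts as if there had been an access in slot $0$.

A policy $\pi$ is any causal, possibly randomized, rule for these decisions. Let $G_T^\pi$ be its expected total cost in slots $1,\dots,T$. Its average cost is $\rho^\pi=\limsup_{T\to\infty}G^\pi_T/T$.

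We pad $\I$ with zeros so that it has exactly $B$ elements, and pad $\Out$ with zeros when needed. For a multiset $\mathcal A$, we write $\I\oplus\mathcal A$ for the $B$ largest elements of the multiset union $\I\cup\mathcal A$, and $\I\oplus L$ for $\I\oplus\{L\}$. We put $L^-=\max\{L-1,0\}$, and apply this operation elementwise to multisets and to states $s=(\Out,\I)$. Finally, $s+\New=(\Out\cup\New,\I)$.

\subsubsection{Markov Model}
The environment is a time-homogeneous Markov chain $\{Z_t\}$ on a standard Borel space. It is not affected by the CM, who knows its law and observes $Z_t$ before acting. The state $Z_t$ determines $U_t=U(Z_t)$, the cost $C_t=C(Z_t)\in(0,\Cm]$, and $\New_t$, which has at most $\Mm$ elements from $\{1,\dots,\Km\}$. Let $\E_z$ denote expectation given $Z_0=z$, and let $\tau=\min\{t\ge1:U_t=1\}$. We assume that
\begin{equation}
\bar\tau\triangleq\sup_z\E_z[\tau]<\infty. \label{eq:tau}
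\end{equation}
Since $Z_t$ may be the whole history, this allows any dependence over time and between the three processes.

\subsubsection{I.I.D.\ Model}
This is the special case treated in \cite{SGG18}. The costs, the numbers of new contents, their lifetimes and the inter-access times form independent i.i.d.\ sequences, with generic variables $C,M,K$ and $D$. The cost $C$ is continuous, and $D$ is either bounded by $D_{\max}$ or geometric with parameter $p_a$. Here $Z_t=(E_t,C_t,\New_t)$, where $E_t$ is the time since the last access.

In statements about running time, all probabilities are rational and the density of $C$ is a rational step function. The parameters $B$, $\Km$, $\Mm$ and $D_{\max}$ (or $\lceil1/p_a\rceil$) are written in unary, as is $r$ when an accuracy $2^{-r}$ is requested.

\section{Optimal Solution}
\label{sec:optimal}

This section concerns the Markov model. We first show that the threshold of a swap equals its marginal value. We then show that this value ignores all but one of the uncached contents.

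\subsection{The cost until the next access}

For any finite state $s$, let $V(s,z)$ be the least expected cost from the current slot up to and including the first slot with an access. The value of the state left after the current decision is
\begin{equation}
W(s,z)=\E_z\big[V(s^-+\New_1,Z_1)\big]. \label{eq:W}
\end{equation}
Define $V^h$ like $V$, but counting at most $h$ slots, so that $V^0=0$. Define $W^h$ from $V^h$ by \eqref{eq:W}. From a given state the cost per slot is bounded, so by \eqref{eq:tau} the expected cost beyond $h$ slots tends to zero uniformly over policies. Hence $V^h\uparrow V$ and $W^h\uparrow W$. As the action sets are finite, $V$ satisfies the Bellman equation. Iterating that equation shows that a policy attaining its minimum has expected cost $V$.

For $u\ge1$, let $x(u)$ and $n(u)$ count the contents of lifetime at least $u$ in $\I$ and in $\Out\cup\I$, respectively. The CM has no influence on $n$. Given $n$, the possible caches form the set $\X(n)$ of integer vectors that vanish for $u>\Km$ and satisfy
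\begin{equation}
x(1)\le B,\qquad 0\le x(u)-x(u+1)\le n(u)-n(u+1). \label{eq:X}
\end{equation}
The minimum $\wedge$, the maximum $\vee$ and the addition of a scalar act coordinatewise.

\begin{definition}[\textbf{Best Swap}]
Let $l=\min\I$ and $L=\max\Out$. If $L>l$, the state $\sigma s$ is obtained from $s$ by downloading $L$ in place of $l$, an action denoted by $(l|L)$. If $L\le l$, then $\sigma s=s$.
\end{definition}

Put $\bar n=n\wedge B$. We have $x(u)<B$ exactly when $u>l$, and $x(u)<n(u)$ exactly when $u\le L$. The swap adds one to the coordinates $l<u\le L$. Therefore
\begin{equation}
\sigma^bx=(x+b)\wedge\bar n\quad\text{for } b\ge0,\qquad\text{and}\qquad(\sigma s)^-=\sigma(s^-). \label{eq:sigma}
\end{equation}
The following lemma is proved in Appendix~\ref{app:convex}.

\begin{lemma}
\label{lem:convex}
Fix $n$ and $z$, and let $F$ be any of $V^h,W^h,V,W$, viewed as a function on $\X(n)$. Then $F$ is non-increasing, and for $x,y\in\X(n)$ and integers $k\ge0$,
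\begin{equation}
F(x)+F(y)\ge F\big((x+k)\wedge y\big)+F\big(x\vee(y-k)\big). \label{eq:Lnat}
\end{equation}
If $U(z)=0$, then $V(s,z)=\min_{b\ge0}\{bC(z)+W(\sigma^bs,z)\}$, and $V^{h+1}$ is obtained from $W^h$ in the same way.
\end{lemma}

\subsection{The marginal value of a swap}

Define $\Delta(s,z)=W(s,z)-W(\sigma s,z)\ge0$; we omit $z$ when it is fixed. Let $x\le y$ in $\X(n)$, and apply \eqref{eq:Lnat} to $x$ and $\sigma y$ with $k=1$. Since $(x+1)\wedge\sigma y=\sigma x$ and $x\vee(\sigma y-1)\le y$, we get $W(x)+W(\sigma y)\ge W(\sigma x)+W(y)$. That is,
\begin{equation}
x\le y\quad\Longrightarrow\quad\Delta(x)\ge\Delta(y). \label{eq:dim}
\end{equation}
In particular, $\Delta(\sigma^js)$ is non-increasing in $j$, and it vanishes for $j\ge B$. With $C=C(z)$,
\[
bC+W(\sigma^bs)=W(s)-\sum_{j=0}^{b-1}\big(\Delta(\sigma^js)-C\big).
\]
So when $U(z)=0$ it is optimal to keep swapping while $C\le\Delta$, and $V(s)=W(s)-\sum_{j\ge0}(\Delta(\sigma^js)-C)^+$. When $U(z)=1$, we have $V=C\cdot(n(1)-x(1))$. Subtracting the same expressions at $\sigma s$ gives
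\begin{equation}
V(s,z)-V(\sigma s,z)=
\begin{cases}
\min\{C(z),\Delta(s,z)\},&U(z)=0,\\
C(z)\,\ind{\min\I=0<\max\Out},&U(z)=1.
\end{cases}
\label{eq:diffV}
\end{equation}
With $\Delta^h$ defined from $W^h$, the same argument proves \eqref{eq:dim} for $\Delta^h$, and \eqref{eq:diffV} for $V^{h+1}$ and $\Delta^h$.

\subsection{Eliminating the uncached contents}

Suppose that two systems differ by one best swap, and that both receive the same new contents. We will see that further best swaps bring them to a common state without downloading any other old content.

Given $\I$, $L$ and $\New$, let $d_1\ge\dots\ge d_m$ be the elements of $\New$ larger than $L$, and let $\J_j=\I\oplus\{d_1,\dots,d_j\}$. For a function $\phi(\I,L)$, define
\begin{equation}
(\Gamma_\New\phi)(\I,L)=\phi(\J_m,L)+\sum_{j=1}^m\Big(\phi(\J_{j-1},d_j)-\phi(\J_{j-1}\oplus L,d_j)\Big). \label{eq:Gamma}
\end{equation}
Elements equal to $L$ may be appended to the list without changing the result. Indeed, $d_{m+1}=L$ turns the first term into $\phi(\J_m\oplus L,L)$ and adds $\phi(\J_m,L)-\phi(\J_m\oplus L,L)$ to the sum.

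\begin{lemma}
\label{lem:merge}
Suppose that $F(s)-F(\sigma s)=\phi(\I,\max\Out)$ for every state $s=(\Out,\I)$. Then, for all $s$ and $\New$,
\[
F(s+\New)-F\big((\sigma s)+\New\big)=(\Gamma_\New\phi)(\I,\max\Out).
\]
\end{lemma}
\begin{proof}
The hypothesis forces $\phi(\I,L)=0$ for $L\le\min\I$. Consider first any state $s$ with uncached contents $L_1\ge L_2\ge\cdots$. The cache of $\sigma^{j-1}s$ is $\I_{j-1}=\I\oplus\{L_1,\dots,L_{j-1}\}$. Its uncached contents are $L_j,L_{j+1},\dots$, together with contents not exceeding $\min\I_{j-1}$. Hence
\begin{equation}
F(\sigma^{j-1}s)-F(\sigma^js)=\phi(\I_{j-1},L_j), \label{eq:chain}
\end{equation}
because either $L_j>\min\I_{j-1}$ is the largest uncached content, or both sides are zero.

Now let $L=\max\Out$. If $L\le\min\I$, both sides of the claimed identity vanish. Otherwise, $s+\New$ has cache $\I$, and its $m+1$ largest uncached contents are $d_1,\dots,d_m,L$. The state $(\sigma s)+\New$ has cache $\I\oplus L$, and its $m$ largest uncached contents are $d_1,\dots,d_m$. After $m+1$ and $m$ applications of $\sigma$, respectively, both caches equal $\J_m\oplus L$. The two systems have the same relevant contents, so they are then in the same state. Summing \eqref{eq:chain} along both paths and subtracting gives \eqref{eq:Gamma}.
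\end{proof}

Only the order of the lifetimes was used, so the lemma also holds for contents labeled by nonnegative real numbers. Taking $F(s)=-\sum_{k\in\I}v(k)$ with $v$ non-decreasing gives
\begin{equation}
\Gamma_\New\phi=\phi\qquad\text{for}\quad\phi(\I,L)=\big(v(L)-v(\min\I)\big)^+. \label{eq:fixed}
\end{equation}

\subsection{Structure of the optimal policy}

Starting from $\theta^0=0$, define
\begin{align}
\psi^h_z(\I,L)&=\begin{cases}
\min\{C(z),\theta^h(\I,L,z)\},&U(z)=0,\\
C(z)\,\ind{\min\I=0<L},&U(z)=1,
\end{cases}\notag\\
\theta^{h+1}(\I,L,z)&=\E_z\Big[\big(\Gamma_{\New_1}\psi^h_{Z_1}\big)(\I^-,L^-)\Big]. \label{eq:rec}
\end{align}
The set $\Out$ does not appear in this recursion. We can now state the main result.

\begin{theorem}
\label{th:index}
In the Markov model, $\theta^h$ converges to a function $\theta(\I,L,z)\in[0,\Cm]$ that vanishes for $L\le\min\I$ and has the following properties.
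\begin{enumerate}
\item[(i)] For every state $s=(\Out,\I)$, we have $\Delta(s,z)=\theta(\I,\max\Out,z)$.
\item[(ii)] Write $l_1\le\dots\le l_B$ for the elements of $\I$, and $L_1\ge L_2\ge\cdots$ for those of $\Out$. The thresholds
\[
\T_i=\theta\big(\I\oplus\{L_1,\dots,L_{i-1}\},\,L_i,\,z\big),\qquad i=1,\dots,B,
\]
are non-increasing in $i$. Let $\pi^*$ perform, in each slot without an access, the swaps $(l_i|L_i)$ with $C(z)\le\T_i$. Then, for every policy $\pi$ and every $T$,
\[
G_T^{\pi^*}\le G_T^\pi+\kappa,\qquad\kappa\triangleq\Cm\Mm\Km\bar\tau.
\]
In particular, $\pi^*$ minimizes the average cost.
\item[(iii)] $\theta(\I,L,z)$ is non-decreasing in $L$. It does not increase when an element of $\I$ is raised to a value that is at most $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We show by induction that $\Delta^h(s,z)=\theta^h(\I,\max\Out,z)$. Both sides vanish for $h=0$. If the claim holds for $h$, then by \eqref{eq:diffV} the function $V^{h+1}(\cdot,z)$ satisfies the hypothesis of Lemma~\ref{lem:merge} with $\phi=\psi_z^h$. By \eqref{eq:W} and \eqref{eq:sigma},
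\begin{equation}
\Delta^{h+1}(s,z)=\E_z\big[V^{h+1}(s^-+\New_1,Z_1)-V^{h+1}(\sigma(s^-)+\New_1,Z_1)\big], \label{eq:step}
\end{equation}
and Lemma~\ref{lem:merge} turns this into \eqref{eq:rec}. Letting $h\to\infty$ proves convergence and (i). Moreover, the cache vector of $\sigma(s^-)+\New_1$ is at most that of $\sigma(s^-+\New_1)$. By monotonicity and \eqref{eq:diffV}, the difference in \eqref{eq:step} is thus at most $\Cm$.

(ii) By (i) and \eqref{eq:chain} with $F=W$, we have $\T_i=\Delta(\sigma^{i-1}s,z)$. If this is positive, the $i$th application of $\sigma$ is the swap $(l_i|L_i)$. By the discussion after \eqref{eq:dim}, the thresholds are ordered and $\pi^*$ attains $V$.

Let $T'$ be the first access slot with $T'\ge T$. Split the slots $1,\dots,T'$ into cycles that end with an access, and set $U_0=1$. The expected cost of any policy in these slots is at least
\[
\sum_{t=1}^T\E\Big[\ind{U_{t-1}=1}\,V\big((\New_t,\emptyset),Z_t\big)\Big],
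\]
with equality for $\pi^*$. At most $\Mm\Km$ contents are relevant at a time, so the slots $T+1,\dots,T'$ contribute between $0$ and $\kappa$ in expectation. This gives the inequality.

(iii) Let $\I'$ arise from $\I$ by raising $k$ to $k'\le L$. The states $(\{L,k'\},\I)$ and $(\{L,k\},\I')$ have the same $n$ and the same largest uncached content, and their cache vectors are ordered. So \eqref{eq:dim} proves the second statement, for $\theta$ and for each $\theta^h$. It then also holds for $\psi_z^h$.

For the first statement, assume inductively that $\theta^h$, and hence $\psi_z^h$, is non-decreasing in $L$. Evaluate $\Gamma_\New\psi_z^h$ at $(\I,L)$ and at $(\I,L+1)$, using in both cases the list of all new contents larger than $L$. In passing from $L$ to $L+1$, the first term of \eqref{eq:Gamma} does not decrease. In each $\J_{j-1}\oplus L$, at most one element is raised, to $L+1\le d_j$, so the subtracted terms do not increase. The remaining terms do not change. By \eqref{eq:rec}, this completes the induction.
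\end{proof}

The index depends on $z$ only through the law of the future given $z$. In the i.i.d.\ model it is thus a function $\theta_e(\I,L)$, where $e$ is the time since the last access, and part (ii) contains \cite[Theorem~1]{SGG18}. Part (iii) proves the monotonicity asserted without proof in \cite[Section~IV-A]{SGG18}. In the model with memory simulated in \cite[Section~VII-C]{SGG18}, a threshold rule remains optimal if the user's distance and the mode of the content generator are observed and used as arguments. If the current cost itself carries further information on the future, then $\theta$ depends on it too, and the rule need not be a fixed cut-off in the cost.

\begin{remark}
Suppose that $b$ downloads cost $c(b,z)$, where $c(0,z)=0$ and $c$ is convex and non-decreasing in $b$ and bounded in $z$. The proofs of Lemma~\ref{lem:convex} and \eqref{eq:dim} still apply. It is then optimal to make the $i$th swap exactly when $c(i,z)-c(i-1,z)<\Delta(\sigma^{i-1}s,z)$. Part (i) uses linearity, and we do not claim it for such costs.
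\end{remark}

For the i.i.d.\ model, put $\bar c=\E[C]$, $f(y)=\E[\min\{C,y\}]$, $p_e=\P[D=e+1\mid D>e]$ and $\Gamma=\E[\Gamma_{\New_1}]$. We evaluate the access term of \eqref{eq:rec} by \eqref{eq:fixed}, with $v(k)=\ind{k>0}$, and obtain
\begin{equation}
\theta_e(\I,L)=p_e\,\bar c\,\ind{\min\I\le1<L}+(1-p_e)\,\big(\Gamma(f\circ\theta_{e+1})\big)(\I^-,L^-). \label{eq:iid}
\end{equation}

\begin{corollary}
\label{cor:compute}
In the i.i.d.\ model, all the values $\theta_e(\I,L)$ can be computed to within $2^{-r}$ in time $N_B=\binom{B+\Km}{B}$ times a polynomial in the input size. Using these values in $\pi^*$ raises the average cost by at most $B2^{-r}$.
\end{corollary}
\begin{proof}
There are $N_B$ caches. To apply $\Gamma$ to a table, fix $L$ and reveal how many new contents have lifetime $k$, for $k=\Km,\Km-1,\dots,L+1$. The value $k$, the number of unrevealed contents and the current cache $\J$ form a Markov chain with binomial transition probabilities. Expression \eqref{eq:Gamma} is an additive reward along this chain, plus a terminal reward. Backward induction gives its mean for all the initial caches at once, in $N_B$ times polynomially many operations.

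For bounded $D$ we use \eqref{eq:iid} at most $D_{\max}$ times. For geometric $D$ nothing depends on $e$, and $|\theta-\theta^h|\le\Cm(B+1+\Mm\Km)(1-p_a)^h/p_a$, so polynomially many iterations suffice. Since $f$ is $1$-Lipschitz, an iteration amplifies rounding errors by at most $2\Mm+1$. Polynomially many digits are therefore enough.

Finally, each swap made or omitted by mistake has $|\T_i-C|\le2^{-r}$. The minimum in the Bellman equation is thus missed by at most $B2^{-r}$ per slot.
\end{proof}

As an example, take $B=10$ with the parameters $\Km=15$, $\Mm=8$ and geometric accesses of \cite{SGG18}. The index table has $15N_B<5\cdot10^7$ entries, while $\Out$ alone can take at least $8^{15}>3\cdot10^{13}$ values.

\section{Low-Complexity Caching via Cache Partitioning}
\label{sec:blocks}

The index table has polynomial size when the cache is small, which suggests the following policy $\pi_b$, for $1\le b\le B$. Divide the cache into $\lfloor B/b\rfloor$ blocks, with sizes $b_j\in\{b,\dots,2b-1\}$. Assign each new content independently to one block, choosing block $j$ with probability $b_j/B$. Run each block by the policy of Theorem~\ref{th:index} for its own capacity and its own stream of contents.

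We measure performance against the reactive policy, denoted by $\mathrm{re}$, which downloads only at access times.

\begin{theorem}
\label{th:blocks}
In the Markov model,
\[
\rho^{\mathrm{re}}-\rho^{\pi_b}\ge\alpha_b\,\big(\rho^{\mathrm{re}}-\rho^{\pi^*}\big),\qquad\alpha_b\triangleq\max\Big\{\frac12,\;1-\frac1{\sqrt b}\Big\}.
\]
\end{theorem}
\begin{proof}
A single block is optimal, so assume that there are several. Fix one of size $a\ge b$, and let $p=a/B<1$. We construct a policy for this block that copies some of the downloads of $\pi^*$.

The block simulates $\pi^*$ on the full system, with cache locations $1,\dots,B$ and ties broken independently of the assignments. The policy $\pi^*$ never caches a content twice, because the lifetime of a discarded content remains at most $\min\I$. Let $Q$ be the law of a random set that contains each location independently with probability $p$, conditioned on having at most $a$ elements. The block keeps a set $S$, initially drawn from $Q$. When $\pi^*$ puts a content into location $i$, the block removes $i$ from $S$ and discards its copy of the previous occupant, if any. If the new content is assigned to the block and $|S|<a$, it then downloads the content and adds $i$ to $S$.

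Condition on the whole path of the environment. The downloads of $\pi^*$ are then fixed, and each update uses a fresh assignment. Under $Q$, given $S\setminus\{i\}$, the event $i\in S$ has probability $p$ if $|S\setminus\{i\}|<a$, and probability zero otherwise. This is exactly the update rule, so $S$ always has law $Q$. By symmetry, each download is copied with probability $\E_Q|S|/B$.

To bound this probability, let $Y=a-|S|$ and $P_j=Q[Y=j]$. For $0\le j\le a$,
\[
\frac{P_{j+1}}{P_j}=\frac{(a-j)(B-a)}{(B-a+j+1)\,a}\le1-\frac ja .
\]
Thus $P_j$ is non-increasing, which gives $\E[Y]\le a/2$. Also $jP_j\le a(P_j-P_{j+1})$, so
\[
\E[Y^2]\le a\sum_jj(P_j-P_{j+1})=a\,Q[Y\ge1]\le a.
\]
Hence $\E_Q|S|\ge\alpha_aa\ge\alpha_ba$.

Fix $T$. Define the gain of a proactive download as the cost it avoids at an access up to slot $T$, if any, minus the cost paid for it. The saving of a policy over reactive delivery is the sum of its gains. A copy stays cached exactly as long as the original, and so has the same gain. The expected saving of the block is therefore
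\[
\frac{\E_Q|S|}{B}\,\big(G_T^{\mathrm{re}}-G_T^{\pi^*}\big),\qquad\text{where}\quad G_T^{\mathrm{re}}-G_T^{\pi^*}\ge-\kappa.
\]
The block faces a Markov model whose environment is $Z_t$ together with the assignments of $\New_t$, and the copying policy is causal in that model. By Theorem~\ref{th:index}(ii), the block's own index policy saves at least as much, up to $\kappa$. Summing over the blocks gives
\[
G_T^{\pi_b}\le\alpha_bG_T^{\pi^*}+(1-\alpha_b)G_T^{\mathrm{re}}+O(1).
\]
Divide by $T$ and take upper limits.
\end{proof}

In the i.i.d.\ model, each block is again an i.i.d.\ model, with a thinned $M$ and at most $(\Km+1)^{2b}$ caches. Taking $b=\min\{B,\lceil\varepsilon^{-2}\rceil\}$ and applying Corollary~\ref{cor:compute} to each block yields the following.

\begin{corollary}
In the i.i.d.\ model, for every $\varepsilon\in(0,1)$, a policy $\pi$ with
\[
\rho^{\mathrm{re}}-\rho^\pi\ge(1-\varepsilon)\big(\rho^{\mathrm{re}}-\rho^{\pi^*}\big)-B2^{-r}
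\]
can be computed in time $(\Km+1)^{2\lceil\varepsilon^{-2}\rceil}$ times a polynomial in the input size.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

We now show that the exact thresholds need the cache as an argument, and that they are hard to compute. All the instances in this section belong to the i.i.d.\ model with bounded inter-access times.

\subsection{A three-stage system}

We use instances in which the thresholds of consecutive slots lie on very different scales. Each slot then interacts with its own part of the channel distribution. Number the slots by $t=e-\Km$, and call $t+u-1$ the \emph{deadline} of a content that has lifetime $u$ in slot $t$. Fix the following data:
\begin{itemize}
\item integers $B\ge2$ and $\Km\ge6$, and a law of $M$ on $\{0,\dots,B-1\}$;
\item a non-decreasing function $v:\{4,\dots,\Km+2\}\to[0,20]$ with $v(4)=0$;
\item a law of $K$ such that each possible lifetime $u$ satisfies $4\le u\le\Km$ and $v(u)=v(u+2)$;
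\item random variables $Y_0,\dots,Y_3$, each uniform on a subinterval of $[1/4,11]$.
\end{itemize}
The \emph{value} of a content is $v$ evaluated at its deadline. The values of the contents generated in slots $1$, $2$ and $3$ have the same law. We let $\Gamma$ act on functions of values, with new contents drawn from that law. Put $\delta=1/(60B\Km)$, and for $t=3,2,1$ define
\begin{equation}
\begin{gathered}
f_t(y)=(1-t\delta)y-\delta\,\E[(y-Y_t)^+],\\
\vartheta_3(\I,L)=(L-\min\I)^+,\qquad\vartheta_{t-1}=\Gamma(f_t\circ\vartheta_t).
\end{gathered}
\label{eq:ideal}
\end{equation}
Appendix~\ref{app:scale} proves that this recursion can be realized to any accuracy.

\begin{lemma}
\label{lem:scale}
Let $0<q\le1/160$ and $a_t=q^{4-t}/80$. There are laws of $C$ and of $D\le2\Km+3$, computable in polynomial time for rational data, such that the following holds for $t=0,\dots,3$. The support of $C$ contains that of $a_tY_t$. If $L$ and all $B$ elements of $\I$ have deadlines at least $4$ in slot $t$, then
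\[
\big|\theta_{\Km+t}(\I,L)/a_t-\vartheta_t\big|\le102B^3q,
\]
and both $\theta_{\Km+t}(\I,L)/a_t$ and $\vartheta_t$ lie in $[\vartheta_3/2,\,2\vartheta_3]$. Here $\vartheta_t$ and $\vartheta_3$ are evaluated at the values of $\I$ and $L$.
\end{lemma}

For the rest of this section, contents are labeled by their values. One step of \eqref{eq:ideal} already produces a sum over the whole cache.

\begin{lemma}
\label{lem:sum}
Suppose that every value is either $20$ or at most $9$, that $Y_3$ is uniform on $[9,11]$, and that the number of new contents of value $20$ is uniform on $\{0,\dots,B-1\}$. If $\I=\{l_1\le\dots\le l_B\}$ and $l_1<L\le9$, then
\[
\vartheta_2(\I,L)=(1-3\delta)(L-l_1)-\frac\delta B\sum_{i=1}^B\big(\min\{L,l_i\}-l_1\big).
\]
\end{lemma}
\begin{proof}
We have $f_3\circ\vartheta_3=(1-3\delta)\vartheta_3-\delta\phi$, where $\phi(\J,d)=\ind{d=20}(10-\min\J)^+$. By \eqref{eq:fixed}, $\Gamma\vartheta_3=\vartheta_3$. Suppose that $m$ new contents have value $20$. Then $\Gamma_\New\phi(\I,L)$ is the sum of $(10-l)^+$ over the $m$ smallest elements $l$ of $\I$, minus the same sum for $\I\oplus L$. For $m\ge1$, the latter elements are $l_2,\dots,l_m$ and $\min\{L,l_{m+1}\}$. The difference is thus $\min\{L,l_{m+1}\}-l_1$, which is also correct for $m=0$. Averaging over $m$ gives the formula.
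\end{proof}

\subsection{Lower bound on the number of thresholds}

\begin{theorem}
\label{th:many}
For all $B\ge2$ and $\Km\ge6$, there is an instance of the i.i.d.\ model with bounded inter-access times, together with $e$, $l$ and $L$, such that $\theta_e(\I,L)$ takes at least
\[
\binom{B+\Km-6}{B-1}\ge\frac{N_B}{(B+\Km)^6}
\]
different values over the caches with $\min\I=l$. These values lie in the interior of the support of $C$.
\end{theorem}
\begin{proof}
Let $K=\Km$, and let $M$ be uniform on $\{0,\dots,B-1\}$. Put $v(u)=4B^{u+1-\Km}$ for $5\le u<\Km$, and $v(u)=20$ for $u\ge\Km$. Take $Y_3$ as in Lemma~\ref{lem:sum}, and the other $Y_t$ uniform on $[1,11]$.

In slot $2$, let the incoming content have value $4$. Let the cache consist of one content with deadline $4$ and any $B-1$ contents with deadlines in $\{4,\dots,\Km-1\}$. The binomial coefficient counts these caches. Their sums of values are distinct, by the uniqueness of base-$B$ expansions. By Lemma~\ref{lem:sum}, so are the values of $\vartheta_2$. For small $q$, Lemma~\ref{lem:scale} shows that the thresholds are distinct and lie in $[2a_2,8a_2]$.
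\end{proof}

Thus thresholds indexed only by $e$ and the pair $(l,L)$, in the manner of the LISO policy of \cite{SGG18}, cannot represent the index in general. By Theorem~\ref{th:index}, adding the histogram of the cache, updated after each swap, is enough.

\subsection{Lower bound on the running time}

The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\varepsilon n})$.

\begin{theorem}
\label{th:hard}
In the i.i.d.\ model with bounded inter-access times, the following problems are \#P-hard under polynomial-time Turing reductions:
\begin{enumerate}
\item[(a)] computing a given $\theta_e(\I,L)$ to within $2^{-r}$;
\item[(b)] deciding whether $\pi^*$ downloads a content in a given state, at a given rational cost in the support of $C$.
\end{enumerate}
Under ETH, there is an $\varepsilon>0$ such that neither can be solved in time $N_B^\varepsilon$ times a polynomial in the input size.
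\end{theorem}
\begin{proof}
Given positive integers $w_1,\dots,w_k$ and $w\le\sum_iw_i$, let $S$ be the number of index sets whose $w_i$ sum to $w$. Computing $S$ is \#P-hard. Indeed, counting perfect matchings is \#P-hard \cite{Valiant}, and one can encode the edges by their incidence vectors, read in a base larger than the number of edges. Under ETH, deciding whether $S>0$ cannot be done in time $2^{\varepsilon'k}$ times a polynomial, for some $\varepsilon'>0$. This is because ETH implies an exponential bound in the number $m$ of clauses \cite{IPZ}, and the standard reduction to subset sum has $k=O(m)$ \cite{CLRS}. We will recover $S$ from two thresholds.

\emph{The instances.} Put $B=k+1$ and $R=1+k\sum_iw_i$. Consider the $2k$ distinct integers $RB^i$ and $RB^i+w_i$, $1\le i\le k$, and the target $\Sigma=R\sum_{i=1}^kB^i+w$. A $k$-tuple of these integers sums to $\Sigma$ exactly when it uses each index $i$ once and the selected $w_i$ sum to $w$. So there are $k!\,S$ such tuples.

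Let $A$ be the largest of the integers and $\omega=1/(2B^2A)$, so that $\omega\Sigma<1/(2B)$. To each integer $a$ among the $2k$, associate the \emph{data value} $8+\omega a$. We use the $2k+4$ values
\[
0,\qquad1,\qquad\text{the data values},\qquad\Lambda=8+1/B,\qquad20.
\]
In increasing order, give them three consecutive deadlines each, starting from $4$. Then $\Km=6k+13$. Let $\eta=1/(4B^2)$. A new content has value $20$ with probability $1-\eta$. It has value $\Lambda$, or any given data value, with probability $\eta/(2k+1)$. Its lifetime is the first of the three deadlines of its value.

We choose the law $\nu$ of $M$ on $\{0,\dots,k\}$ so that Lemma~\ref{lem:sum} applies. This requires $\nu P=\mathbf u$, where $\mathbf u$ is uniform and row $m$ of $P$ is the binomial law with parameters $m$ and $1-\eta$. Each row of $P-I$ has $\ell_1$-norm at most $2k\eta\le1/(2B)$. By the Neumann series, $\nu=\mathbf uP^{-1}$ exists and $\|\nu-\mathbf u\|_1\le1/(2B-1)<1/B$. So the entries of $\nu$ are positive, and they sum to one because $P$ is stochastic.

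Let $Y_0$, $Y_1$ and $Y_3$ be uniform on $[1/4,3]$, $[2,4]$ and $[9,11]$, respectively. Put
\[
y^*=(1-3\delta)\Lambda-\frac\delta B(8k+\omega\Sigma),\qquad\zeta=\frac{\delta\omega}B .
\]
In the first instance, $Y_2$ is uniform on $[y^*-\zeta/2,y^*+\zeta/2]$. In the second, marked by primes, it is uniform on $[y^*-\zeta,y^*+\zeta]$. The function $\vartheta_2$ is the same in both.

\emph{Isolating the solutions.} Call a cache \emph{good} if it consists of one $0$ and $k$ data values with sum $8k+\omega\Sigma$, and let $g(\I)$ be the indicator of this property. By Lemma~\ref{lem:sum}, $\vartheta_2(\I,\Lambda)=y^*$ for good $\I$. We claim that $|\vartheta_2(\I,L)-y^*|\ge\zeta$ for all other pairs. Note that $\Lambda-36\delta\le y^*\le\Lambda$ and $\zeta\le\delta\le1/(74B)$.
\begin{itemize}
\item If $L\le l_1$, then $\vartheta_2=0$. If $l_1<L=20$, then $\vartheta_2=f_3(20-l_1)\ge11(1-4\delta)>10$.
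\item If $l_1<L\le\Lambda$ and $(l_1,L)\ne(0,\Lambda)$, then $\vartheta_2\le L-l_1\le\Lambda-1/(2B)\le y^*-\zeta$.
\item If $(l_1,L)=(0,\Lambda)$, we must show that $\sum_{i\ge2}\min\{\Lambda,l_i\}$ differs from $8k+\omega\Sigma$ by at least $\omega$. If $l_2\le1$, the sum is at most $8k-6$. If $l_2>1$ and $l_B\ge\Lambda$, it is at least $8k+1/B$. Otherwise $l_2,\dots,l_B$ are data values, and the difference is a nonzero multiple of $\omega$.
\end{itemize}
This proves the claim. The function $f_2-f_2'$ equals $\delta\zeta/8$ at $y^*$, and vanishes at distance $\zeta$ or more from $y^*$. Hence
\[
\vartheta_1-\vartheta_1'=\frac{\delta\zeta}8\,\xi,\qquad\text{where}\quad\xi=\Gamma\chi,\quad\chi(\I,L)=g(\I)\ind{L=\Lambda}.
\]
A good cache has no element $\ge\Lambda$. So in the sum in \eqref{eq:Gamma} for $\chi$, only $j=1$ with $d_1=\Lambda$ can contribute. With $\beta=\P[\max\New=\Lambda]>0$, we obtain
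\begin{equation}
\xi(\I,L)=\beta\big(g(\I)-g(\I\oplus L)\big)\qquad\text{for }L<\Lambda. \label{eq:xi}
\end{equation}
If $L\ge\Lambda$ and $\I$ is not good, then \eqref{eq:xi} still holds, as both sides are zero.

\emph{Counting the solutions.} Evaluate $\vartheta_0$ at the cache $\mathbf 0$ of $B$ contents of value $0$, with $L=1$. All the new values $d_1\ge\dots\ge d_M$ exceed $8$, and $M\le B-1$. So $\J_M$, $\J_{j-1}$ and $\J_{j-1}\oplus1$ all contain a $0$. By Lemma~\ref{lem:scale}, in both instances $\vartheta_1(\J_M,1)\in[0,2]$, while $\vartheta_1(\J_{j-1},d_j)$ and $\vartheta_1(\J_{j-1}\oplus1,d_j)$ are at least $4$. The slope of $f_1$ is $1-\delta$ on $[0,2]$ and $1-2\delta$ on $[4,\infty)$. Therefore
\[
(\vartheta_0-\vartheta_0')(\mathbf 0,1)=\frac{\delta\zeta}8\,\E\Big[(1-\delta)\xi(\J_M,1)+(1-2\delta)\sum_{j=1}^M\big(\xi(\J_{j-1},d_j)-\xi(\J_{j-1}\oplus1,d_j)\big)\Big].
\]
No $\J_j\oplus1$ is good, since it contains a $1$. No $\J_j$ with $j<k$ is good, since it contains two zeros. By \eqref{eq:xi}, $\xi(\J_M,1)=\beta g(\J_M)$, and the sum equals $-\beta g(\J_M)$. It follows that
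\[
(\vartheta_0-\vartheta_0')(\mathbf 0,1)=\frac{\delta^2\zeta\beta}8\,\P[\J_M\text{ is good}]=\lambda S,\qquad
\lambda\triangleq\frac{\delta^2\zeta\beta}8\,\nu_k\,k!\Big(\frac\eta{2k+1}\Big)^k .
\]

\emph{Conclusion.} The number $\lambda\in(0,1)$ is rational and computable in polynomial time. Apply Lemma~\ref{lem:scale} to both instances with $q=\lambda/(1000B^3)$. Knowing the two thresholds to within $a_0\lambda/10$ determines $\lambda S$ with error at most $2(0.102+0.1)\lambda<\lambda/2$, and hence determines $S$. This proves the hardness of (a). Both thresholds lie in $[a_0/2,2a_0]$, which is contained in the support of $C$. Bisection on this interval finds them with polynomially many calls to (b). Finally, $N_B\le2^{B+\Km}=2^{7k+14}$, which gives the bound under ETH.
\end{proof}

\section{Conclusions}

With equal-sized contents and linear costs, the value of a swap is determined by the cache, the incoming content and the observed environment, even when the environment has memory. In the i.i.d.\ model with bounded inter-access times, the resulting table has the right size up to a polynomial factor. Under ETH, the time needed to fill it to exponentially fine precision is also optimal up to a constant factor in the exponent. Small index tables nevertheless recover any fixed fraction, below one, of the optimal saving.

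Our lower bounds do not cover geometric inter-access times, and Theorem~\ref{th:hard} does not exclude an approximation scheme that is polynomial in $1/\varepsilon$. The guarantee of Theorem~\ref{th:blocks} is relative to the saving, and not to the remaining cost. We leave these three questions open.

\appendices

\section{Proof of Lemma~\ref{lem:convex}}
\label{app:convex}

Write $x'=(x+k)\wedge y$ and $y'=x\vee(y-k)$. The difference constraints in \eqref{eq:X} are preserved by adding constants and by taking minima and maxima. Both $x'$ and $y'$ vanish beyond $\Km$ and are at most $x\vee y$. So they belong to $\X(n)$.

Call a function \emph{regular} if it is non-increasing and satisfies \eqref{eq:Lnat}. We prove the regularity of $V^h$ and $W^h$ by induction from $V^0=0$. The statements for $V$ and $W$ then follow by taking limits. We write $c(b)=bC(z)$, and use only that $c$ is convex and non-decreasing.

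Suppose that $V^h$ is regular. Given $Z_1$, the next vector $n$ does not depend on $x$, and the next cache vector is $u\mapsto x(u+1)$. This map preserves the order and commutes with the operations in \eqref{eq:Lnat}. Taking expectations shows that $W^h$ is regular.

If $U(z)=1$, then $V^{h+1}(x)=c(n(1)-x(1))$. This function is regular, because $x'(1)$ and $y'(1)$ lie between $x(1)$ and $y(1)$ and have the same sum.

Let $U(z)=0$. An action with $b$ downloads leaves a cache vector that is at most $(x+b)\wedge\bar n=\sigma^bx$, and $\sigma^bx$ is reached with at most $b$ downloads. As $W^h$ is non-increasing,
\[
V^{h+1}(x)=\min_{b\ge0}\{c(b)+W^h(\sigma^bx)\},
\]
which is non-increasing in $x$. Let $a$ and $b$ attain the minimum at $x$ and $y$, respectively, and put $X=\sigma^ax$ and $Y=\sigma^by$.

If $j=k+b-a\ge0$, then \eqref{eq:sigma} gives
\[
\sigma^bx'=(X+j)\wedge Y,\qquad\sigma^ay'\ge X\vee(Y-j),
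\]
and these two actions cost at most $c(a)+c(b)$. Otherwise put $j=a-b-k>0$. Then
\[
\sigma^{a-k}x'=(Y+j)\wedge X,\qquad\sigma^{b+k}y'\ge Y\vee(X-j),
\]
and $c(a-k)+c(b+k)\le c(a)+c(b)$ by convexity. In both cases, the regularity of $W^h$ yields
\[
V^{h+1}(x')+V^{h+1}(y')\le c(a)+c(b)+W^h(X)+W^h(Y)=V^{h+1}(x)+V^{h+1}(y).
\]
This completes the induction.

\section{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}

\emph{The laws.} Put $\gamma=1-4\delta$, so that $\gamma^{\Km}\ge1/2$. With probability $\gamma$, a slot is \emph{expensive}, and $C$ is uniform on $[1,1+\delta]$. Otherwise it is \emph{cheap}: for each $t=0,\dots,3$, with probability $\delta$, the cost is distributed as $a_tY_t$. A cheap cost is at most $c_0=11a_3\le1/2$, and hence $1/2\le\bar c<1$.

Let $D=\Km+D'$, where $D'\ge1$ and $\P[D'>t+1\mid D'>t]=q$ for $t=0,\dots,3$. Let
\[
\P[D'=u\mid D'>4]=\frac{v(u)-v(u-1)}{80\,\bar c\,\gamma^{u-4}},\qquad5\le u\le\Km+2.
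\]
These probabilities sum to at most one. We put the remaining mass at $u=\Km+3$.

\emph{Bounds on the thresholds.} Let $l=\min\I<L$ be lifetimes, let $\tau$ be the number of slots until the next access given $e$, and put $\underline\theta=\bar c\,\E[\gamma^{\tau-1}\ind{l\le\tau<L}]$. We claim that
\begin{equation}
\underline\theta\le\theta_e(\I,L)\le\min\big\{\bar c\,\P[l\le\tau<L],\;\underline\theta+c_0\P[\tau>1]\big\}. \label{eq:bounds}
\end{equation}
Recall that $\theta_e(\I,L)=W(s)-W(\sigma s)$ for $s=(\{L\},\I)$. Run two systems from $s$ and $\sigma s$ in the same environment. Suppose that they apply the same power of $\sigma$ in each later slot. By \eqref{eq:sigma}, their cache vectors stay ordered, and swaps never widen the gap in any coordinate. At the access, the second cache thus holds between $0$ and $\ind{l\le\tau<L}$ more contents than the first. The upper value is attained if no swaps were made.

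Letting the first system imitate the optimal play of the second gives the first upper bound. In particular, all thresholds are below $1$, so $\pi^*$ swaps only in cheap slots. Now let the second system imitate the optimal play of the first. It never pays more, and it saves $C_\tau$ when $l\le\tau<L$ and the $\tau-1$ slots before the access are expensive. This gives the lower bound. Finally, let the first system imitate the second, but apply $\sigma$ once more in the first cheap slot before the access, if there is one. This costs at most $c_0\ind{\tau>1}$, and from then on its cache vector is at least that of the second system. This gives the second upper bound.

Consider now a pair in slot $t\le3$ whose deadlines are at least $4$. They are also at most $\Km+2$. The event $l\le\tau<L$ says that $D'$ exceeds the deadline of $l$ but not that of $L$. Substituting the law of $D'$ gives
\[
\underline\theta=a_t\gamma^{3-t}\vartheta_3,\qquad\bar c\,\P[l\le\tau<L]\le2a_t\vartheta_3 .
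\]
Write $\tilde\theta_t=\theta_{\Km+t}/a_t$. By \eqref{eq:bounds},
\begin{equation}
\vartheta_3/2\le\tilde\theta_t\le2\vartheta_3\le40,\qquad|\tilde\theta_3-\vartheta_3|\le11q. \label{eq:range}
\end{equation}
These bounds hold trivially when $L\le l$.

\emph{Propagating the error.} For $t\in\{1,2,3\}$ and $0\le y\le40$, expensive costs exceed $a_ty$, so
\[
f(a_ty)/a_t=y-\delta\sum_{i=0}^3\E\big[(y-q^{t-i}Y_i)^+\big].
\]
The expectations with $i>t$ vanish, since $Y_i/q\ge40$. Those with $i<t$ are within $11q$ of $y$. Hence $|f(a_ty)/a_t-f_t(y)|\le33\delta q\le q$.

Label the contents by their deadlines, which do not change with time. Contents generated in slots $1,2,3$ have deadlines at least $4$, and for the pairs under consideration the first term of \eqref{eq:iid} vanishes. As $a_{t-1}=qa_t$, that recursion reads
\[
\tilde\theta_{t-1}=\Gamma\big(f(a_t\tilde\theta_t)/a_t\big).
\]
Replacing deadlines by values commutes with $\oplus$, because $v$ is non-decreasing. It also commutes with $\Gamma$, because new contents that tie with $L$ do not affect \eqref{eq:Gamma}. That expression has fewer than $2B$ terms, and $f_t$ is $1$-Lipschitz. The errors $\varepsilon_t=\max|\tilde\theta_t-\vartheta_t|$ therefore satisfy $\varepsilon_{t-1}\le2B(\varepsilon_t+q)$. From $\varepsilon_3\le11q$ we get $\varepsilon_2\le24Bq$, $\varepsilon_1\le50B^2q$ and $\varepsilon_0\le102B^3q$. Since $\vartheta_t$ does not depend on $q$, letting $q\to0$ in \eqref{eq:range} gives $\vartheta_3/2\le\vartheta_t\le2\vartheta_3$.

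\end{document}
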